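\documentclass[journal]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb,enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Id}{\operatorname{Id}}

\title{Cryo-EM with conformation-dependent poses: recovering generic linear heterogeneity from the null space of the moment covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ill-conditioned covariance of the empirical moments has been identified as an obstacle to applying the generalized method of moments to cryo-electron microscopy. This paper shows that its degenerate directions can be used to solve the reconstruction problem. We consider a flexible molecule of angular bandlimit $L\ge3$, observed on at least $24K\lceil\sqrt L\rceil$ Fourier shells, whose conformations lie in a generic $K$-dimensional subspace. The conformations and the poses have an unknown joint distribution, and they may depend on each other arbitrarily, provided that the viewing directions of a conformation are not confined to an algebraic curve. From the fourth moment of the images, a polynomial-time linear-algebraic algorithm recovers the span and the fourth moment of the aligned 3-D conformations. For a connected family of conformations, the only ambiguity is a global rotation or reflection. Disconnected classes may be rotated separately. As a consequence, the entire joint distribution of conformation and pose is identifiable. For a fixed model with finite eighth moments and noise variance $\sigma^2$, the error from $N$ images is $O_p((1+\sigma^4)/\sqrt N)$, and the sample complexity $\sigma^8$ is optimal over this class of models.
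\end{abstract}

\section{Introduction}
Heterogeneous single-particle cryo-electron microscopy (cryo-EM) is the problem of learning the 3-D conformations of a molecule from the images
\begin{equation}\label{eq:model}
y_i=P(R_i^T\circ\phi^{(i)})+\varepsilon_i,\quad i=1,\ldots,N.
\end{equation}
Here $\phi^{(i)}$ is the conformation of the $i$-th particle, $R_i\in SO(3)$ is its pose, $P$ is the tomographic projection, and $\varepsilon_i$ is white Gaussian noise of variance $\sigma^2$~\cite{BBS}. The pairs $(\phi^{(i)},R_i)$ are unobserved independent copies of a random pair $(\phi,R)$. The orientation that a particle adopts in the ice depends on its shape, so we do not assume that $R$ is uniform or that it is independent of $\phi$. It is then unclear whether a change of shape can be told apart from a change of pose, even with unlimited data; see~\cite{Klindt} for a discussion.

The \textit{method of moments}, introduced to cryo-EM by Kam~\cite{Kam}, avoids estimating individual poses and needs one pass over the data. Its guarantees typically rely on knowledge of the pose distribution. For uniform poses, algebraic criteria for recovering one volume or a finite mixture were developed in~\cite{BBK}, and three moments determine a generic volume constructively under a condition on the radial shells~\cite{Provable}. Two moments suffice for a known, totally non-uniform distribution, given at least $2L+1$ radial functions at the bandlimit $L$~\cite{Sharon}. Unknown non-uniform distributions can be treated if there is no projection~\cite{SO3}, or if a second dataset with uniform poses is available~\cite{Double}. In practice, they are fitted by non-convex optimization~\cite{Sharon,Subspace}. For continuous heterogeneity, the covariance of the conformations can be estimated when the poses are known~\cite{KKS,AS}.

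Abas, Bendory, and Sharon~\cite{ABS} proposed to fit the moments by Hansen's \textit{generalized method of moments} (GMM)~\cite{Hansen}, which weights them by the inverse of their covariance matrix $S$. This weighting is now known to be efficient to leading order at low signal-to-noise ratio (SNR)~\cite{BBE}. For cryo-EM, the work~\cite{ABS} leaves three difficulties. Its theory assumes that the moments identify the volume up to symmetry, its objective is non-convex, and the matrix $S$ was found to be severely ill-conditioned.

This work uses the third difficulty to overcome the first two, at the price of using the fourth-order information stored in $S$. With enough shells, clean images satisfy many quadratic equations, and these produce small eigenvalues of $S$. The equations depend on which images can occur, but not on how often they occur. They are therefore unaffected by preferred orientations, and by any dependence between pose and conformation. We prove that they determine the pose as a function of the clean image, and that the conformations can then be computed by linear algebra. The result holds for band-limited volumes in a generic $K$-dimensional subspace, on order $K\sqrt L$ shells, under a mild non-degeneracy condition on the views. The exceptional set of subspaces does not depend on the distribution of $(\phi,R)$. We are not aware of an earlier recovery guarantee for continuous heterogeneity with unknown, conformation-dependent poses.

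Several of our ingredients have precedents. The kernel of a moment matrix is known to encode the algebraic equations of the support~\cite{PPL}, and debiased fourth moments have been used to fit quadrics to noisy points~\cite{KMV}. Extracting multiplication operators from a subspace is the idea of ESPRIT~\cite{ESPRIT}, and fourth-order subspace methods appear in blind source separation~\cite{FOOBI}. The observation that the products of a few generic polynomials span all polynomials of twice the degree underlies Wieschebrink's attack on Reed--Solomon subcodes~\cite{Wie}. Finally, the algorithm of~\cite{Sharon} also starts at the two highest angular frequencies.

The rest of the paper proceeds as follows. Section~\ref{sec:cov} sets up the model and explains the ill-conditioning of $S$. Section~\ref{sec:main} states the main results, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:disc} discusses limitations. The proofs are given in the appendices.

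\section{The Covariance of the Moments}\label{sec:cov}

\subsection{Mathematical background}
We use the spherical-shell model. A real volume is represented by its Fourier transform on $J$ spheres of radii $\kappa_1,\ldots,\kappa_J$,
\begin{equation*}
\widehat\phi(\kappa_s\omega)=\sum_{\ell=0}^L\ii^\ell p_{\ell,s}(\omega),\quad\|\omega\|=1,
\end{equation*}
where $p_{\ell,s}$ belongs to the space $H_\ell$ of real homogeneous harmonic polynomials of degree $\ell$ on $\R^3$. Let $e_1,e_2,e_3$ be the columns of $R$. The last one is the \textit{viewing direction}. By the Fourier slice theorem, the clean image is
\begin{equation}\label{eq:slice}
\widehat\phi\big(\kappa_s(e_1\cos\psi+e_2\sin\psi)\big)=\sum_{q=-L}^L\ii^qa_{q,s}e^{-\ii q\psi}.
\end{equation}
Since $a_{-q,s}=(-1)^q\overline{a_{q,s}}$, we regard the clean image as a vector $I\in\R^r$, with $r=J(2L+1)$. We observe $y=I+\varepsilon$, where $\varepsilon$ is centered Gaussian, independent of $(\phi,R)$, with known covariance $\sigma^2\Id$.

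An element $g\in O(3)$ acts on the pair $(\phi,R)$ by replacing $\phi$ with $\phi(g^{-1}\cdot)$, and $R$ with the rotation whose first two columns are $ge_1,ge_2$. This action, denoted by $g\circ(\phi,R)$, does not change the image.

We make two assumptions on the distribution of $(\phi,R)$.

\begin{assumption}[Linear heterogeneity]\label{as:lin}
There are volumes $\phi_1,\ldots,\phi_K$ such that $\phi=\sum_{j=1}^Kt_j\phi_j$, where the random vector $t\in\R^K$ satisfies $0<\E\|t\|^4<\infty$.
\end{assumption}

\begin{assumption}[Enough views]\label{as:views}
For almost every $t$, the conditional distribution of $e_3$ given $t$ is not concentrated on the zero set of a nonzero polynomial function of degree at most $4L$ on the unit sphere.
\end{assumption}

The volumes $\phi_j$, their number, and the joint distribution of $(t,R)$ are all unknown. Assumption~\ref{as:lin} covers a rigid molecule, finite mixtures, and curved families of conformations inside a subspace. It also allows a random contrast in each image, and images of pure noise ($t=0$). Assumption~\ref{as:views} holds whenever the conditional distributions have densities. For example, each conformation may be seen only from a small spherical cap that moves with the conformation.

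We say that a statement holds for \textit{generic} $\phi_1,\ldots,\phi_K$ if it holds outside the zero set of a nonzero polynomial in their coefficients. The polynomial depends only on $K$, $L$, and $J$.

\subsection{Why is the weighting matrix ill-conditioned?}
The two-moment GMM of~\cite{ABS} computes the mean and the covariance $S(\sigma)$ of the vector $[y;\,y^{\otimes2}]$, with repeated entries removed. The quadratic part of this vector has about $2J^2L^2$ entries. Without noise, each of them is a quadratic form in $t$ whose coefficients are functions on $SO(3)$ of bandlimit $2L$. Hence,
\begin{equation*}
\operatorname{rank}S(0)\le r+\binom{K+1}{2}\sum_{\ell=0}^{2L}(2\ell+1)^2,
\end{equation*}
which is $r+O(K^2L^3)$. Moreover, $S(\sigma)=S(0)+O(\sigma^2)$ as $\sigma\to0$. Once $J$ exceeds a constant multiple of $K\sqrt L$, most eigenvalues of $S(\sigma)$ are thus $O(\sigma^2)$, and the condition number grows at least linearly with the SNR.

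The degenerate directions remain accessible at any noise level. Indeed, the mean and the covariance above determine the first four moments of $y$, and therefore the clean fourth moment $M:=\E[I^{\otimes4}]$, by
\begin{multline}\label{eq:debias}
M=\E\big[y^{\otimes4}-6\sigma^2\sym(y^{\otimes2}\otimes\Id)\\+3\sigma^4\sym(\Id\otimes\Id)\big].
\end{multline}
Here $\sym$ averages over permutations of the indices. We denote by $\hat M$ the estimator obtained by replacing the expectation in~\eqref{eq:debias} with the average over the $N$ images.

\section{Recovery and Large Sample Properties}\label{sec:main}

\subsection{Recovery from the fourth moment}
The following theorem is our main result. It has to allow for several classes, because two unrelated molecules in one sample can be rotated separately without changing the images.

\begin{theorem}\label{thm:main}
Let $L\ge3$ and $J\ge24K\lceil\sqrt L\rceil$, and let $\phi_1,\ldots,\phi_K$ be generic. For every distribution of $(\phi,R)$ satisfying Assumptions~\ref{as:lin} and~\ref{as:views}, the nonzero conformations split into finitely many classes of positive probability, with indicators $\one_1,\ldots,\one_c$, such that:
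\begin{enumerate}[label={\Alph*}.]
\item \textnormal{(Recovery)} Given $M$, $L$, and $J$, Algorithm~\ref{alg} returns $c$ and the tensors
\begin{equation}\label{eq:output}
\E\big[\one_k\,(\phi')^{\otimes4}\,h(e_3')\big],\quad k=1,\ldots,c,
\end{equation}
for all polynomials $h$ of degree at most $4L$. Here $(\phi',R')=g_k\circ(\phi,R)$ on class $k$, for some $g_1,\ldots,g_c\in O(3)$, and $e_3'$ is the viewing direction of $R'$.
\item \textnormal{(Classes)} We have $c=1$ if the support of the random line $\R t$, given $t\ne0$, is connected. We also have $c=1$ if no nonzero quadratic form in $t$ vanishes almost surely. If $\phi$ is almost surely a multiple of one of $\phi_1,\ldots,\phi_K$, then the classes are the individual volumes that occur.
\item \textnormal{(Complexity)} The algorithm uses polynomially many, in $J$ and $L$, arithmetic operations, singular value decompositions, and eigendecompositions, on matrices of polynomial size.
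\end{enumerate}
\end{theorem}

For $h=1$, the tensor~\eqref{eq:output} is the fourth moment of the aligned 3-D conformations of a class, and its range is their linear span. Suppose that an $O(3)$-invariant linear functional, playing the role of the mass, has the same known nonzero value on all conformations. Contracting~\eqref{eq:output} with it then gives the probability, the mean structure, and the covariance of each class. These are the quantities that~\cite{KKS,AS} estimate from known poses. Non-constant $h$ describe the dependence between shape and viewing direction.

The theorem has two consequences for identifiability.

\begin{corollary}\label{cor}
Consider a model satisfying the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}[label={\Alph*}.]
\item \textnormal{(Pose and conformation are separable)} On the event $\phi\ne0$, the pair $(\phi',R')$ is a function of the clean image, and this function is determined by $M$. Among models satisfying these hypotheses, the distribution of $y$ therefore determines the joint distribution of $(\phi,R)$ on this event, up to one element of $O(3)$ per class.
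\item \textnormal{(Global identification)} Suppose that no nonzero quadratic form in $t$ vanishes almost surely. Let a second model satisfy Assumption~\ref{as:lin} with the same $K$, with arbitrary volumes and poses. If it has the same $M$, then it has the same tensors $\E[\phi^{\otimes4}h(e_3)]$, $\deg h\le4L$, up to a single element of $O(3)$.
\end{enumerate}
\end{corollary}

For a rigid generic molecule, Part~B identifies the volume and the moments of the viewing direction up to degree $4L$, modulo $O(3)$ and the sign of the volume. This is a fourth-moment version of the global identification assumption of~\cite{ABS}, and it holds for every viewing distribution that satisfies Assumption~\ref{as:views}.

\subsection{Sample complexity}
The algorithm can be applied to $\hat M$. Put $\eta_N=(1+\sigma^4)/\sqrt N$, where $\sigma$ may depend on $N$. The \textit{thresholded algorithm} treats singular values below $\sqrt{\eta_N}$ as zero, and eigenvalues closer than $\sqrt{\eta_N}$ as equal.

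\begin{theorem}\label{thm:sample}
Let $L\ge3$ and $J\ge24K\lceil\sqrt L\rceil$, and let $\phi_1,\ldots,\phi_K$ be generic.
\begin{enumerate}[label={\Alph*}.]
\item \textnormal{(Upper bound)} Fix a distribution satisfying Assumptions~\ref{as:lin} and~\ref{as:views}, with $\E\|t\|^8<\infty$. If $\eta_N\to0$, then the thresholded algorithm returns the correct $c$ with probability tending to one. Up to relabeling and the choice of $g_1,\ldots,g_c$, it estimates the tensors~\eqref{eq:output} with error $O_p(\eta_N)$.
\item \textnormal{(Lower bound)} There are two models satisfying the hypotheses of Theorem~\ref{thm:main}, with bounded $t$ and $c=1$, whose spans of conformations are not related by $O(3)$. One of the spans is that of $\phi_1,\ldots,\phi_K$. If $\sigma\to\infty$ and $N=o(\sigma^8)$, the total variation distance between the two distributions of $(y_1,\ldots,y_N)$ tends to zero.
\end{enumerate}
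\end{theorem}

The constant in Part~A depends on the model. Part~B uses a distribution of $t$ that is symmetric about the origin, and shows that the exponent $8$ cannot be improved for the class as a whole. Particular subclasses need fewer samples, such as rigid molecules with uniform poses~\cite{Provable}.

Theorem~\ref{thm:main}, Corollary~\ref{cor}, and Theorem~\ref{thm:sample} are proved in Appendices~\ref{ap:main}, \ref{ap:cor}, and~\ref{ap:sample}.

\section{The Null-Space Algorithm}\label{sec:alg}

\subsection{Images as polynomials}
We encode the pose by $x=e_1+\ii e_2\in\C^3$. It satisfies $x\cdot x=0$, for the bilinear dot product, and $\|x\|^2=2$. We identify $H_\ell$ with the degree-$\ell$ part of the ring $H=\R[x_1,x_2,x_3]/(x\cdot x)$. The standard double cover of $SO(3)$ is
\begin{equation*}
\begin{split}
x&=\big(u^2-v^2,\ \ii(u^2+v^2),\ -2uv\big),\\
e_3&=\big(2\operatorname{Re}u\bar v,\ -2\operatorname{Im}u\bar v,\ |u|^2-|v|^2\big),
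\end{split}
\end{equation*}
with $|u|^2+|v|^2=1$. It identifies the complexification of $H_\ell$ with the binary forms of degree $2\ell$ in $(u,v)$. In particular, $H$ has no zero divisors.

Put $(\tilde u,\tilde v)=(-\bar v,\bar u)$, so that $u\tilde v-v\tilde u=1$. Treating the four variables as independent, define $Y=\tilde u\,\partial_u+\tilde v\,\partial_v$. For $Q,n\ge0$, let $F_{Q,n}$ be the complex space of functions of the pose given by forms of degree $2Q+n$ in $(u,v)$ and degree $n$ in $(\tilde u,\tilde v)$. Multiplying by $u\tilde v-v\tilde u$ shows that $F_{Q,n-1}\subset F_{Q,n}$. The space $F_{Q,0}$ is the complexification of $H_Q$, and $F_{0,n}$ consists of the polynomials of degree at most $n$ in $e_3$.

\begin{lemma}\label{lem:coef}
For $0\le q\le L$,
\begin{equation}\label{eq:coef}
a_{q,s}=\sum_{\substack{q\le\ell\le L\\ \ell-q\text{ even}}}\gamma_{\ell,q}\,Y^{\ell-q}p_{\ell,s},
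\end{equation}
where $\gamma_{\ell,q}=2^{-\ell}\binom{\ell}{(\ell-q)/2}\frac{(\ell+q)!}{(2\ell)!}$.
\end{lemma}

In particular, the two highest frequencies are polynomials in $x$ alone: $a_{q,s}=2^{-q}p_{q,s}(x)$ for $q=L-1,L$.

Let $\Pi_d$ be the space of real forms of degree $d$ in $t$, and let $\Lambda\subset\Pi_2$ consist of those that vanish almost surely. Define
\begin{equation*}
Z=\{t\in\R^K\setminus\{0\}:\ \tau(t)=0\text{ for all }\tau\in\Lambda\},
\end{equation*}
and $T=\Pi_2/\Lambda$. Almost surely $t\in Z\cup\{0\}$, so $T$ is exactly the space of restrictions of quadratic forms to $Z$. The next lemma is the only place where Assumption~\ref{as:views} enters.

\begin{lemma}\label{lem:null}
Let $Q+n\le2L$ and $G\in\Pi_2\otimes F_{Q,n}$. Then $\E|G(t,R)|^2=0$ if and only if $G\in\Lambda\otimes F_{Q,n}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{ap:basic}.

\subsection{Genericity}
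Introduce symbols $A_1,\ldots,A_J,B_1,\ldots,B_J$. Let $\cP_d$ be the real forms of degree $d$ in these symbols, and let $\cP_{d,j}\subset\cP_d$ be those of degree $j$ in the $B_s$. Substituting $A_s=a_{L,s}$ and $B_s=a_{L-1,s}$ gives linear maps
\begin{equation*}
\ev\colon\cP_{d,j}\to\Pi_d\otimes H_{dL-j}.
\end{equation*}
The algorithm needs three properties. They concern the volumes $\phi_1,\ldots,\phi_K$ only, and not the distribution of $(t,R)$.
\begin{enumerate}[label=(G\arabic*)]
\item The map $\ev$ is onto for $d=2$ and $j=0,1,2$.
\item The kernel of $\ev$ on $\cP_4$ is spanned by the products of its kernel on $\cP_2$ with elements of $\cP_2$.
\item For $0\le q\le L-2$, consider the products $a_{q_1,s}a_{q_2,s'}$ with $q_1+q_2=L+q$, $q<q_1,q_2<L$, and $L-q_2$ odd. They span $\Pi_2\otimes F_{L+q,n_q}$ over $\C$, where $n_q=2\lfloor(L-q-1)/2\rfloor$.
\end{enumerate}
The products in (G3) always lie in the stated space. Indeed, by~\eqref{eq:coef}, the total power of $Y$ in each of their terms is even and at most $(L-q_1)+(L-q_2-1)=L-q-1$.

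\begin{lemma}\label{lem:generic}
If $L\ge3$ and $J\ge24K\lceil\sqrt L\rceil$, then (G1)--(G3) hold for generic $\phi_1,\ldots,\phi_K$.
\end{lemma}

The proof is in Appendix~\ref{ap:generic}. Counting dimensions, (G1) forces $J(J+1)\ge K(K+1)(4L+1)$, so the order $K\sqrt L$ in this lemma is optimal.

\subsection{Finding the pose}
The moment $M$ gives $\E[w\overline{w'}]$ for all quadratic forms $w,w'$ in the clean image. We can thus compute the null spaces
\begin{equation}\label{eq:N}
\cN_j=\{w\in\cP_{2,j}:\ \E|\ev w|^2=0\},\quad j=0,1,2,
\end{equation}
their sum $\cN$, and the quotients $W_j=\cP_{2,j}/\cN_j$. For quartic forms, we write $f\equiv f'$ if $f-f'$ lies in the span of $\cN\cdot\cP_2$. This relation is computable from $M$, without eighth moments.

For $d=0,1$, let $\cM_d$ be the space of linear maps $X\colon W_2\to W_{2-d}$ such that
\begin{equation}\label{eq:mult}
X(w)\,w'\equiv w\,X(w')\quad\text{for all }w,w'\in W_2.
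\end{equation}
This is a linear system in $X$. It says that the ratio $X(w)/w$ does not depend on $w$. The key fact is that, for $d=1$, the only such ratios are the coordinates of the pose.

\begin{lemma}\label{lem:mult}
Under Assumptions~\ref{as:lin} and~\ref{as:views}, (G1), and (G2), the map $\ev$ identifies $W_j$ with $T\otimes H_{2L-j}$. Moreover, $Z$ has a partition into sets $Z_1,\ldots,Z_c$ of positive probability, each closed in $Z$ and invariant under nonzero scaling, whose indicators satisfy $\one_kT\subset T$ and the following.
\begin{enumerate}[label={\Alph*}.]
\item The multiplications by $\one_k$ form a basis of $\cM_0$.
\item The multiplications by $\one_kx_i$, $i=1,2,3$, form a basis of $\cM_1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{ap:mult}. On each class, the lemma determines $x$ up to a real linear change of coordinates. The identities $x\cdot x=0$ and $\|x\|^2=2$ reduce this freedom to $O(3)$. The remaining steps separate the dependence on the conformation from the dependence on the pose, and then descend through the frequencies. Algorithm~\ref{alg} lists the steps, and Appendix~\ref{ap:main} specifies each of them.

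\begin{algorithm}
\SetAlgoLined
\KwIn{The fourth moment $M$, and $L$, $J$}
\KwOut{The tensors~\eqref{eq:output}}
\begin{enumerate}
\item Compute the null spaces~\eqref{eq:N}, solve~\eqref{eq:mult},\\ and split $\cM_0$ into classes
\item Normalize $\cM_1$ on each class to obtain\\ the pose operators $X_1,X_2,X_3$
\item Solve~\eqref{eq:split} to factor $W_j=T\otimes H_{2L-j}$,\\ and read off the moments~\eqref{eq:gram}
\item Recover the coefficients of degree $L$\\ from the column spaces in~\eqref{eq:outer}
\item For $q=L-1,\ldots,0$, recover the\\ coefficients of degree $q$
\end{enumerate}
\caption{Recovery from the null space}
\label{alg}
\end{algorithm}

\section{Discussion}\label{sec:disc}
In the GMM, the covariance of the moments serves only as a weight, and its small eigenvalues are a numerical problem. We have shown that, in band-limited cryo-EM with generic linear heterogeneity, the corresponding directions determine the pose whatever its dependence on the conformation. This leads to a reconstruction that needs neither an initial guess nor a parametric model of the viewing distribution.

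The results are theoretical, and we have not tested the algorithm numerically. The bandlimit is assumed to be exact, and the highest frequencies, which are weak in real data, play a central role. The constant in Theorem~\ref{thm:sample} is not controlled as $K$ and $L$ grow, or as the views concentrate. Genericity excludes special volumes, such as those with a point-group symmetry. As in~\cite{ABS}, the model omits the contrast transfer function and in-plane shifts. The factor $24$ is not optimized, and the algorithm is correct whenever (G1)--(G3) hold.

A natural next step is to use the quadratic equations at all frequencies at once, which may tolerate an approximate bandlimit. Another is to use the output to initialize the GMM or a likelihood-based refinement.

\appendix

\subsection{Proofs of Lemmas~\ref{lem:coef} and~\ref{lem:null}}\label{ap:basic}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
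The complexification of $H_\ell$ is spanned by the polynomials $p(z)=(\xi\cdot z)^\ell$ with $\xi\cdot\xi=0$, so it suffices to consider these. The binary quadratic $\xi\cdot x$ has discriminant $4\,\xi\cdot\xi=0$. Hence it equals $\lambda^2$ for a linear form $\lambda(u,v)$. Since $x(\tilde u,\tilde v)=-\bar x$, we have $\xi\cdot\bar x=-\tilde\lambda^2$, where $\tilde\lambda=\lambda(\tilde u,\tilde v)$. Therefore,
\begin{equation*}
p(e_1\cos\psi+e_2\sin\psi)=2^{-\ell}\big(e^{-\ii\psi}\lambda^2-e^{\ii\psi}\tilde\lambda^2\big)^\ell.
\end{equation*}
Only the frequencies $q=\ell-2k$, $0\le k\le\ell$, occur. The coefficient of $e^{-\ii q\psi}$ is $2^{-\ell}\binom\ell k(-1)^k\lambda^{\ell+q}\tilde\lambda^{\ell-q}$. Now use $\ii^\ell(-1)^k=\ii^q$ and $Y^{\ell-q}\lambda^{2\ell}=\frac{(2\ell)!}{(\ell+q)!}\lambda^{\ell+q}\tilde\lambda^{\ell-q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
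For fixed $t$, the function $|G(t,\cdot)|^2$ lies in $F_{0,2Q+2n}$, so it is a polynomial of degree at most $4L$ in $e_3$. If $\E|G|^2=0$, Assumption~\ref{as:views} implies that $G(t,\cdot)$ vanishes identically for almost every $t$. Expand $G$ in a basis of $F_{Q,n}$. The real and imaginary parts of its coefficients then belong to $\Lambda$. The converse is immediate.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:generic}}\label{ap:generic}
We verify each condition on volumes built from monomials. Let $m=\lceil\sqrt L\rceil$. For $L\ge3$, we have $m\le L-1$ and $m\le\max(2,L-2)$. For $d\le2L$, let $E_d$ be the set of integers $b\in[0,d]$ such that
\begin{equation*}
b<2m,\quad\text{or}\quad b>d-2m,\quad\text{or}\quad b\equiv0,1\pmod m.
\end{equation*}
Since $d\le2m^2$, we have $|E_d|\le8m$. Consecutive elements of $E_d$ differ by at most $m$.

\begin{lemma}\label{lem:add}
Let $e\le d\le2L$.
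\begin{enumerate}[label=(\roman*)]
\item If $e\ge m$, every integer $n\in[0,d+e-2]$ equals $b+b'$ with $b,b+1\in E_d$ and $b',b'+1\in E_e$. In particular, $E_d+E_e=\{0,\ldots,d+e\}$.
\item If $e\ge2m-1$, $1\le\delta\le m$, and $0\le n\le d+e-\delta$, then $n=b+b'$ with $b\in E_d$ and $b',b'+\delta\in E_e$.
\item Let $2\le k\le4$ and $d_1,\ldots,d_k\in\{2L-2,2L\}$. Any two tuples in $\prod_iE_{d_i}$ with the same sum are connected, within this set, by moves that change two entries and preserve the sum.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $n\le d-1$, take $b=m\lfloor n/m\rfloor$, so that $0\le b'<m$. Otherwise, take $b=\min(d-1,\,m\lceil(n-e+1)/m\rceil)$, so that $e-m\le b'\le e-1$.

(ii) If $n\le d$, take $b=m\lfloor n/m\rfloor$, so that $0\le b'<b'+\delta<2m$. Otherwise, take $b=\min(d,\,m\lceil(n+\delta-e)/m\rceil)$. Then $e-m<b'+\delta\le e$, and so $b'>e-2m$.

(iii) The case $k=2$ is a single move. Let $k\ge3$, and let $n$ be the common sum. We show that the first entry can be moved to $0$ if $n\le\frac12\sum_id_i$, and to $d_1$ otherwise. Induction on $k$ then completes the proof.

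In the first case, suppose that $b_1>0$, and let $\delta\le m$ be the gap to its predecessor in $E_{d_1}$. We have
\begin{equation*}
\sum_{i\ge2}(d_i-b_i)\ge b_1+\tfrac12\Big(\sum_{i\ge2}d_i-d_1\Big).
\end{equation*}
The right side is at least $\delta$ for $k=3$, and at least $\delta+2L-3\ge2\delta$ for $k=4$. Thus, two indices $i,j\ge2$ satisfy $b_i+b_j\le d_i+d_j-\delta$. By (ii), one move rearranges this pair so that one of its entries can be increased by $\delta$. A second move transfers $\delta$ from $b_1$ to that entry. We repeat until $b_1=0$.

In the second case, suppose that $b_1<d_1$, and let $\delta$ be the gap to its successor. The same inequality, with every $b_i$ replaced by $d_i-b_i$, gives two indices $i,j\ge2$ with $b_i+b_j\ge\delta$. By (ii), applied to $b_i+b_j-\delta$, we can rearrange this pair so that one entry can be decreased by $\delta$. We transfer $\delta$ to $b_1$ and repeat.
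\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Formula~\eqref{eq:coef} makes sense for complex coefficients of the volumes. Condition (G1), and condition (G3) for each $q$, state that certain matrices with polynomial entries have full rank. Where (G1) holds, $\ev$ is also onto in degree four, so its kernel there has constant dimension. Where suitable maximal minors do not vanish, Cramer's rule gives a basis of the kernel in degree two that is rational in the coefficients. Condition (G2) then states that a matrix with rational entries attains its largest possible rank.

It therefore suffices to find one complex point satisfying (G1) and (G2), and, for each $q$, one satisfying (G3). Each point yields a nonzero polynomial whose non-vanishing implies the corresponding condition. The product of these polynomials does not vanish identically on the real points.

\textit{Conditions (G1) and (G2).}
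Choose the volumes so that the nonzero $a_{L,s}$ are the monomials $t_ju^bv^{2L-b}$, $b\in E_{2L}$, and the nonzero $a_{L-1,s}$ are the monomials $t_ju^bv^{2L-2-b}$, $b\in E_{2L-2}$, where $1\le j\le K$. This uses at most $8Km$ shells. Lemma~\ref{lem:add}(i) gives (G1).

A quartic monomial containing a symbol with zero image is a multiple of a quadratic in the kernel. Apart from these, the kernel is spanned by differences of monomials with the same image. Two such monomials are connected by steps that either exchange the labels $j$ of two factors, or perform a move of Lemma~\ref{lem:add}(iii) on the exponents. Each step changes the monomial by a multiple of a quadratic in the kernel. This proves (G2).

\textit{Condition (G3).}
Fix $q$, and write $Q=L+q$. Call the result of substituting $(\tilde u,\tilde v)=(u,v)$ in a form its \textit{symbol}. A form has zero symbol exactly when it is divisible by $u\tilde v-v\tilde u$. Hence the symbol identifies $F_{Q,n}/F_{Q,n-1}$ with the binary forms of degree $2Q+2n$, where $F_{Q,-1}=0$. For a binary form $f$ and $n\le\deg f$, the symbol of $Y^nf$ is a nonzero multiple of $f$.

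Let $\nu_1=n_q$, $\nu_2=2\lfloor n_q/4\rfloor$, and $D_i=q+1+\nu_i$. Then
\begin{equation*}
D_2\le D_1\le L,\quad D_2\le L-1,\quad2D_2\ge\max(2,L-2).
\end{equation*}
We use three groups of $8Km$ shells. In group $i=1,2$, only the degree $D_i$ is present, and $p_{D_i,s}$ runs over the monomials $t_ju^bv^{2D_i-b}$, $b\in E_{2D_i}$. In the third group, for every $\ell$, the polynomial $p_{\ell,s}$ runs over $\epsilon^\ell t_ju^bv^{2\ell-b}$, $b\in E_{2\ell}$. All unused coefficients are zero. By~\eqref{eq:coef}, as $\epsilon\to0$ the functions $\epsilon^{-\ell}a_{\ell,s}$ of the third group tend to $2^{-\ell}t_ju^bv^{2\ell-b}$. Spanning is an open condition, so it suffices to show that the limits of the rescaled products span $\Pi_2\otimes F_{Q,n_q}$.

Let $n\in[0,n_q]$ be even. Take $i=2$ if $n\le\nu_2$, and $i=1$ otherwise, so that $0\le\nu_i-n\le n_q/2$. Set
\begin{equation*}
q_1=D_i-n,\qquad q_2=L-1-(\nu_i-n).
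\end{equation*}
This pair is allowed in (G3), and $2q_2\ge L-1\ge m$. Multiply frequency $q_1$ of group $i$ by frequency $q_2$ of the third group. The limiting span then contains
\begin{equation}\label{eq:limit}
t_jt_{j'}\,Y^n(u^bv^{2D_i-b})\,u^{b'}v^{2q_2-b'}
\end{equation}
for all $j,j'$, $b\in E_{2D_i}$, and $b'\in E_{2q_2}$. By Lemma~\ref{lem:add}(i), these functions span $\Pi_2\otimes(F_{Q,n}/F_{Q,n-1})$.

To reach the odd levels, let $n\ge2$. For binary forms $f$ and $f'$, the Leibniz rule and $u\tilde v-v\tilde u=1$ give
\begin{equation*}
Y^n(uf)\,vf'-Y^n(vf)\,uf'=-n\,Y^{n-1}(f)\,f'.
\end{equation*}
Take $f=u^bv^{2D_i-1-b}$ and $f'=u^{b'}v^{2q_2-1-b'}$, with $b,b'$ as in Lemma~\ref{lem:add}(i). After multiplication by $t_jt_{j'}$, both terms on the left have the form~\eqref{eq:limit}. The right side lies in $F_{Q,n-1}$, and $ff'$ ranges over all monomials of degree $2Q+2(n-1)$. So we also span $\Pi_2\otimes(F_{Q,n-1}/F_{Q,n-2})$. All levels $0,\ldots,n_q$ are now covered, which proves (G3).
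\end{proof}

\subsection{Proof of Lemma~\ref{lem:mult}}\label{ap:mult}
The identification $W_j=T\otimes H_{2L-j}$ follows from (G1) and Lemma~\ref{lem:null}. Let $T^{(4)}=\Pi_4/\Lambda\Pi_2$, where a product of spaces denotes the span of the products. Since $H_\ell H_{\ell'}=H_{\ell+\ell'}$, condition (G1) shows that $\ev$ maps $\cN\cP_2$ onto $\bigoplus_{j=0}^4\Lambda\Pi_2\otimes H_{4L-j}$. By (G2), the kernel of $\ev$ on $\cP_4$ lies in $\cN\cP_2$. Consequently, the relation $\equiv$ is equality in $T^{(4)}\otimes H$. In particular, it implies equality in $H$ at every $t\in Z$.

Let $\mathcal E$ be the space of linear maps $\theta\colon T\to T$ such that
\begin{equation}\label{eq:E}
\theta(\tau)\,\tau'=\tau\,\theta(\tau')\ \text{ in }T^{(4)},\quad\tau,\tau'\in T.
\end{equation}
Clearly, $\mathcal E\otimes H_d\subset\cM_d$, where $H_d$ acts by multiplication.

Conversely, let $X\in\cM_d$ and $t\in Z$. The values $w(t)$, $w\in W_2$, fill $H_{2L-2}$, because $\|t\|^2\ne0$. If $w(t)=0$, then~\eqref{eq:mult} gives $X(w)(t)=0$. Thus $X$ induces a linear map $X_t\colon H_{2L-2}\to H_{2L-2+d}$ with $X_t(h)h'=hX_t(h')$. Complexify, and take $h=u^{4L-4}$ and $h'=v^{4L-4}$. These are coprime, so $h$ divides $X_t(h)$. It follows that $X_t$ is multiplication by a binary form of degree $2d$. This form lies in $H_d$, since $X_t$ is real.

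Write it as $\sum_i\zeta_i(t)b_i$, where $b_i$ is a basis of $H_d$. For fixed nonzero $h\in H_{2L-2}$, we have $X(\tau h)=\sum_i(\zeta_i\tau)\,b_ih$, and the $b_ih$ are linearly independent. Hence $\theta_i(\tau):=\zeta_i\tau$ belongs to $T$, and $X=\sum_i\theta_i\otimes b_i$. Substituting $w=\tau h$ and $w'=\tau'h$ in~\eqref{eq:mult} shows that $\theta_i\in\mathcal E$. We conclude that $\cM_d=\mathcal E\otimes H_d$.

The case $d=0$ shows that every $\theta\in\mathcal E$ is multiplication by a real function $\zeta$ on $Z$. In particular, elements of $\mathcal E$ commute. By~\eqref{eq:E},
\begin{equation*}
\theta\theta'(\tau)\,\tau'=\theta'(\tau)\,\theta(\tau')=\tau\,\theta\theta'(\tau'),
\end{equation*}
so $\mathcal E$ is an algebra, and it contains the identity. A finite-dimensional unital algebra of real functions is spanned by the indicators of a finite partition $Z_1,\ldots,Z_c$. Each $\zeta$ equals $\theta(\|t\|^2)/\|t\|^2$, so it is continuous and invariant under nonzero scaling. The sets $Z_k$ are therefore closed in $Z$ and scale invariant. Finally, $\one_k\|t\|^2$ is a nonzero element of $T$, so $Z_k$ has positive probability. \hfill$\square$

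\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}
By Lemma~\ref{lem:generic}, we may assume (G1)--(G3). The classes are the sets $Z_k$ of Lemma~\ref{lem:mult}.

\begin{proof}[Proof of recovery]
We follow the steps of Algorithm~\ref{alg}.

\textit{Step 1: the classes.}
We solve~\eqref{eq:mult} and obtain $c=\dim\cM_0$. A standard Gaussian element of $\cM_0$ almost surely takes distinct values on the $c$ classes. Its spectral projectors on $W_2$ are then the multiplications by $\one_1,\ldots,\one_c$.

Each $X\in\cM_1$ extends to a map $W_1\to W_0$. Namely, for $w_1\in W_1$ we solve for $w_0\in W_0$ such that $w_0w\equiv w_1X(w)$ for all $w\in W_2$. By~\eqref{eq:E}, multiplying $w_1$ by the function that represents $X$ gives a solution. Evaluation on $Z$ shows that it is unique.

\textit{Step 2: the pose.}
Fix $k$. Composing $\cM_1$ with the projector of class $k$ gives a three-dimensional space. Any basis $U_1,U_2,U_3$ of it consists of the multiplications by $\one_k(Gx)_i$, for some invertible real matrix $G$. A real symmetric matrix $C$ satisfies $\sum_{i,j}C_{ij}U_iU_j=0$ on $W_2$ exactly when $G^TCG$ is a multiple of the identity. Thus $C$ is unique up to scale, and can be taken positive definite. After changing the basis by $C^{1/2}$, we have $G=\lambda g_k$ with $\lambda>0$ and $g_k\in O(3)$. We find $\lambda$ from
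\begin{equation*}
\sum_{i=1}^3\E|U_iw|^2=2\lambda^2\,\E|\one_kw|^2,
\end{equation*}
summed over a basis of $W_2$, and divide by it.

Let $(\phi',R')=g_k\circ(\phi,R)$ on class $k$, so that $x'=g_kx$. Adding the normalized operators over the classes gives the multiplications $X_1,X_2,X_3$ by $x_1',x_2',x_3'$. Formula~\eqref{eq:coef} holds for the primed pair, since the image is unchanged. Each $H_\ell$ and each $F_{Q,n}$ is invariant under $O(3)$: rotations act by the same linear map on $(u,v)$ and on $(\tilde u,\tilde v)$, and $-\Id$ acts by $(u,v)\mapsto\ii(u,v)$. Since also $\one_kT\subset T$, the function spaces $T\otimes H_\ell$ and $T\otimes F_{Q,n}$ are the same whether they are written in terms of $R$ or of $R'$. From now on, all functions of the pose refer to $R'$, and $p_{\ell,s}$ refers to $\phi'$.

\textit{Step 3: separating the variables.}
We find all linear maps $\Psi\colon H_{2L-2}\to W_2$ such that
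\begin{equation}\label{eq:split}
\sum_{i=1}^3X_i\Psi(h_i)=0\ \text{ whenever }\ \sum_{i=1}^3x_ih_i=0\text{ in }H.
\end{equation}
The maps $h\mapsto\tau\,h(x')$, $\tau\in T$, are solutions, and we claim that there are no others. Expand a solution in a basis of $T$. Each component $\psi$ is an endomorphism of $H_{2L-2}$ that preserves the relations in~\eqref{eq:split}. Complexify, and let $\mu_b=u^bv^{4L-4-b}$. The relation $uv\,\mu_{b+1}=u^2\mu_b$ gives $v\,\psi(\mu_{b+1})=u\,\psi(\mu_b)$. So the rational function $\psi(\mu_b)/\mu_b$, of degree zero, does not depend on $b$. Its denominator divides both $u^{4L-4}$ and $v^{4L-4}$, and hence it is constant. This proves the claim.

A basis of solutions thus corresponds to a basis $\{\tau_\alpha\}$ of $T$. We call a function in $T\otimes F_{Q,n}$ \textit{known} if we have computed its expansion in the $\tau_\alpha$ and the monomials of the primed pose. All elements of $W_2$ are now known. Applying the $X_i$, so are those of $W_1$ and $W_0$. We also know the matrix of multiplication by $\one_k$ on $T$.

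The products $h\overline{h'}$, with $h,h'\in H_{2L}$, span $F_{0,4L}$ over $\C$. The inner products on $W_0$, which are given by $M$, therefore yield
\begin{equation}\label{eq:gram}
\E\big[\tau_\alpha\tau_\beta\,f(R')\big]\quad\text{for all }f\in F_{0,4L}.
\end{equation}

\textit{Step 4: degree $L$.}
Let $a=(a_{L,s})_{s=1}^J$. Before the change of frame, $a=A(x)t$ for a $J\times K$ matrix $A$ with entries in $H_L$. This matrix has full column rank at every nonzero $z\in\C^3$ with $z\cdot z=0$. Otherwise, $A(z)t=0$ for some nonzero $t\in\C^K$, and by (G1) all of $\Pi_2\otimes H_{2L}$ would vanish at $(t,z)$, which is false.

Let $K_k=\dim\operatorname{span}Z_k$. On class $k$ we have $a=A_k(x')t'_k$, where $t'_k\in\R^{K_k}$ is a linear coordinate system on $\operatorname{span}Z_k$. The $J\times K_k$ matrix $A_k$ has entries in $H_L$ and full column rank at every such $z$. We extend $t'_k$ by zero to the other classes. From Step~3, we know the matrices $B_{k,\alpha}$ in the expansion
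\begin{equation}\label{eq:outer}
\one_k\,aa^T=\sum_\alpha\tau_\alpha\,B_{k,\alpha}(x').
\end{equation}
The $\tau_\alpha$ are linearly independent on $Z$. So, for fixed $z$, the matrices $B_{k,\alpha}(z)$ have the same span as the matrices $A_k(z)t'_k(t'_k)^TA_k(z)^T$, $t\in Z_k$. The sum of their column spaces is therefore the range of $A_k(z)$.

Fix $2L(J+1)+1$ pairwise non-proportional vectors $z$ as above. We solve for all $b\in H_L^J$ such that $b(z)$ lies in the range of $A_k(z)$ at each of them. For a solution, the minors of order $K_k+1$ of $[A_k\ \ b]$ are binary forms of degree at most $2L(J+1)$, so they vanish identically. Thus $b=A_k\lambda$, where $\lambda$ is a vector of rational functions on the projective line. It has no poles, by the full rank of $A_k$, so it is constant. It is real because $b$ and $A_k$ are real. The solution space is hence the real span of the columns of $A_k$.

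Choosing a basis of this space fixes $A_k$ and the coordinates $t'_k$. Multiplying~\eqref{eq:outer}, at one point $z$, by a left inverse of $A_k(z)$ on the left and by its transpose on the right, we learn every product $t'_{k,i}t'_{k,j}$ as an element of $T$. Products of coordinates from different classes vanish.

\textit{Step 5: lower degrees.}
Since $\phi'$ is linear in $t$ on each class, there are unique $h^{k,j}_{\ell,s}\in H_\ell$ with
\begin{equation}\label{eq:expand}
p_{\ell,s}=\sum_{k,j}t'_{k,j}\,h^{k,j}_{\ell,s}.
\end{equation}
Step~4 found them for $\ell=L$. Suppose that they have been found for all $\ell>q$, and put $Q=L+q$. We first show that
\begin{equation}\label{eq:prod}
p_{q,s}(x')\,a_{L,s'}\in T\otimes H_Q
\end{equation}
is known for all $s,s'$. For $q=L-1$, it is an element of $W_1$.

Let $q\le L-2$. By~\eqref{eq:coef} and Step~4, all products in (G3) are known, because they involve only degrees above $q$. They span a space containing $T\otimes H_Q$. For $h\in H_Q$, we can therefore write $\tau_\alpha h$ as an explicit linear combination of these products, that is, as a quadratic form in the clean image. Hence $M$ gives
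\begin{equation*}
\E\big[a_{q,s}\,a_{L,s'}\,\overline{\tau_\alpha h}\big].
\end{equation*}
Write $a_{q,s}=2^{-q}p_{q,s}+b_{q,s}$, where $b_{q,s}$ collects the terms of~\eqref{eq:coef} with $\ell>q$. The product $b_{q,s}a_{L,s'}$ is a known element of $T\otimes F_{Q,L-q}$. Multiplying $F_{Q,L-q}$ by $\bar h$ gives functions in $F_{0,3L+q}\subset F_{0,4L}$. So the contribution of $b_{q,s}$ can be computed from~\eqref{eq:gram} and subtracted. We obtain the inner products of~\eqref{eq:prod} with a basis of $T\otimes H_Q$. The Gram matrix of this basis is given by~\eqref{eq:gram}, and it is positive definite by Lemma~\ref{lem:null}. Thus~\eqref{eq:prod} is known.

Substituting~\eqref{eq:expand} in~\eqref{eq:prod} gives a linear system for the $h^{k,j}_{q,s}$ with known coefficients. Its solution is unique: for every $t\in Z$ some $a_{L,s'}$ is a nonzero element of $H$, the ring $H$ has no zero divisors, and the $t'_{k,j}$ are linearly independent on $Z$.

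After the step $q=0$, we have computed volumes $\phi'_{k,j}$ with $\phi'=\sum_{k,j}t'_{k,j}\phi'_{k,j}$. Each entry of $\one_k\,\phi'\otimes\phi'$ is then a known element of $T$, and~\eqref{eq:gram} gives~\eqref{eq:output}.
\end{proof}

\begin{proof}[Proof of the statements on classes and complexity]
The sets $Z_k$ define disjoint closed subsets of the real projective space. They cover the support of $\R t$, and each has positive probability. If the support is connected, then $c=1$. If $\Lambda=0$, they cover the whole projective space, and again $c=1$.

If $\phi$ is always a multiple of one $\phi_j$, then $T$ and $T^{(4)}$ have the bases $\{t_j^2\}$ and $\{t_j^4\}$, where $j$ ranges over the volumes that occur. The projection of $T$ onto $t_j^2$ satisfies~\eqref{eq:E}, so each such volume is a class.

Finally, $\dim\cP_4=O(J^4)$, $K\le J$, $c\le\dim T\le K^2$, and each space $F_{Q,n}$ that occurs has dimension $O(L^2)$. All the linear systems above, and the output, therefore have polynomial size, and there are polynomially many of them.
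\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{ap:cor}

\begin{proof}[Proof of separability]
Elements of $W_j$ are quadratic forms in the image, so they can be evaluated at a clean image with $t\in Z$. Some $w\in W_2$ is nonzero there. The ratios $(\one_kw)/w$ give the class, and the ratios $(X_iw)/w$ give $x'$, and hence $R'$. Solving $a=A_k(x')t'_k$ then gives $\phi'$. All the objects used here are computed from $M$. The clean image is zero exactly when $\phi=0$.

The Gaussian characteristic function has no zeros, so the distribution of $y$ determines that of $I$. For two models with the same distribution of $y$, a single run of the algorithm is valid for both. Applying the resulting function to $I$ shows that the two pairs $(\phi',R')$ have the same distribution on the event $\phi\ne0$.
\end{proof}

\begin{proof}[Proof of global identification]
Here $\Lambda=0$. Consider any of the families of products in (G1) or (G3), with complexified target space $\Pi_2\otimes F$. By Lemma~\ref{lem:null}, its Gram matrix has rank $\dim(\Pi_2\otimes F)$. This matrix is determined by $M$, so it is the same in the second model, whose products also lie in $\Pi_2\otimes F$. Hence these products span $\Pi_2\otimes F$, and no nonzero element of this space vanishes almost surely in the second model.

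The second model thus satisfies (G1) and (G3), has $\Lambda=0$, and satisfies the conclusion of Lemma~\ref{lem:null} for $n=0$ and $L\le Q\le2L$. These are the only cases of that lemma used in Appendices~\ref{ap:mult} and~\ref{ap:main}. The two evaluation maps have the same kernel $\cN$ in degree two. In degree four, both are onto the same space, the first has kernel $\cN\cP_2$, and the kernel of the second contains $\cN\cP_2$. The kernels are therefore equal, and (G2) holds as well. The proof of Theorem~\ref{thm:main} now applies to both models, with $c=1$ and with the same output.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}\label{ap:sample}

\begin{proof}[Proof of the upper bound]
The estimator $\hat M$ is unbiased, and the second moment of each of its summands is $O(1+\sigma^8)$. Hence $\|\hat M-M\|=O_p(\eta_N)$.

We implement the algorithm by representing quotients as orthogonal complements, choosing orthonormal bases of all computed subspaces, and solving consistent systems by pseudo-inverses. An \textit{exact run} is a run on $M$, for some choice of these bases and of the order of the classes. Appendix~\ref{ap:main} identifies the kernel or the range of each matrix that is factorized, so its rank is the same in all exact runs. Each operation either chooses an orthonormal basis or is continuous on inputs of fixed rank, and the class projectors do not depend on the random element of Step~1. By induction on the operations, the exact runs form a compact set. Their nonzero singular values are thus bounded below by some $\gamma>0$.

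We show by induction that all quantities computed from $\hat M$ are within $O_p(\eta_N)$ of those of some exact run. Sums, products, divisions by positive quantities, and square roots of positive definite matrices preserve this property. Consider next a matrix within $O_p(\eta_N)$ of its exact counterpart. Since $\eta_N\ll\sqrt{\eta_N}\ll\gamma$, thresholding recovers the exact rank with probability tending to one. On matrices of fixed rank, the pseudo-inverse and the projectors onto the kernel and the range are locally Lipschitz~\cite{SS}, so their errors are $O_p(\eta_N)$. Any orthonormal basis of a perturbed subspace is within $O_p(\eta_N)$ of an orthonormal basis of the exact one, and we continue the exact run with the latter.

It remains to treat the eigendecomposition in Step~1. Its exact input is multiplication by $\sum_k\xi_k\one_k$, where $\xi$ is a non-degenerate Gaussian vector whose distribution does not depend on the chosen orthonormal bases. This operator is diagonalizable with fixed eigenspaces, and the reciprocals of the gaps between the $\xi_k$ are $O_p(1)$. By the Bauer--Fike theorem~\cite{SS}, the perturbed eigenvalues lie within $O_p(\eta_N)$ of the $\xi_k$. They are therefore grouped correctly with probability tending to one. Integrating the resolvent around each $\xi_k$ shows that the spectral projectors have error $O_p(\eta_N)$.

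The number of operations is bounded independently of $N$ and $\sigma$, so the output has error $O_p(\eta_N)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\tilde\phi_j$ be obtained from $\phi_j$ by changing the sign of all its components of degree zero. By shrinking the generic set, we may assume that it is invariant under this change. We may also assume that the degree-zero components of $\phi_1,\ldots,\phi_K$ are linearly independent in $\R^J$, and that their degree-two components span $H_2$. In both models, let $t$ be uniform on the unit sphere of $\R^K$, and let $R$ be uniform and independent of $t$. The hypotheses of Theorem~\ref{thm:main} hold, and $\Lambda=0$, so $c=1$.

Suppose that some $g\in O(3)$ maps one span onto the other, so that $\phi_j(g^{-1}\cdot)=\sum_iG_{ji}\tilde\phi_i$. Comparing the components of degree zero gives $G=-\Id$. Then $g$ acts on $H_2$ as $-\Id$. This is impossible, because $\operatorname{diag}(1,1,-2)$ is not conjugate to its negative.

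Let $I$ and $\tilde I$ be the two clean images, and put $\Delta_k=\E[I^{\otimes k}]-\E[\tilde I^{\otimes k}]$. All odd moments vanish, by the symmetry of $t$. By Schur orthogonality, the second moment has no cross terms between different degrees, so $\Delta_2=0$.

We finish with the chi-square argument of~\cite{BNR}. Let $B$ bound $\|I\|$ and $\|\tilde I\|$, and let $f$ and $\tilde f$ be the densities of the noisy images with respect to the distribution of $\varepsilon$. Since $\E\tilde I=0$, Jensen's inequality gives $\tilde f\ge e^{-B^2/(2\sigma^2)}$. For independent $I$ and $\tilde I$, we have $\E[f(\varepsilon)\tilde f(\varepsilon)]=\E\exp(\langle I,\tilde I\rangle/\sigma^2)$, and likewise for $f^2$ and $\tilde f^2$. Expanding the exponentials, the chi-square divergence satisfies
\begin{equation*}
\chi^2\le e^{B^2/(2\sigma^2)}\sum_{k\ge4}\frac{\|\Delta_k\|^2}{k!\,\sigma^{2k}}=O(\sigma^{-8}),
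\end{equation*}
because $\|\Delta_k\|\le2B^k$. For $N$ images, the divergence is $(1+\chi^2)^N-1$, which tends to zero when $N=o(\sigma^8)$. So does the total variation distance.
\end{proof}

\end{document}
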